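# The Cost of Following Curved Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Path following is meant to deliver all regularized solutions for much less than the cost of fitting them one at a time. We determine, up to logarithmic factors, how many derivative evaluations an $l_1$ path requires for a general smooth convex loss. The result covers derivatives of every order, all degrees of ill-conditioning, every dimension above $O(\log(1/\epsilon))$, and randomized algorithms. For second-order methods, Rosset's tracking rate is optimal when the loss is well conditioned. Without strong convexity the cost is $\epsilon^{-11/14}$, and separate fits from cold starts cannot be improved on. Merely naming a good regularization parameter for holdout data is as expensive as computing the whole path. In high dimension the same results hold for every $l_q$ penalty with $q\ne2$.

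## 1 Introduction

Given a convex loss $C$ and a convex penalty $J$ on $\mathbb R^p$, regularized fitting asks for

$$\hat\beta(\lambda)\in\arg\min_\beta F_\lambda(\beta),\qquad F_\lambda=C+\lambda J. \tag{1}$$

We call $\beta$ an *$\epsilon$-solution at $\lambda$* if $F_\lambda(\beta)\le\min F_\lambda+\epsilon$. A suitable $\lambda$ is rarely known beforehand, so one computes solutions over a range and compares them on holdout data.

For the lasso the path is piecewise linear and can be traced exactly [7]. For curved paths, Rosset [19] proposed one Newton step per grid value. He proved that, under regularity conditions, the tracking error is quadratic in the grid spacing. He also compared this method with solving each problem separately, and argued that following the path is preferable. Warm-started path algorithms are now standard [8, 18]. How much can they save, and when?

Earlier work answers two related questions.

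1. *Size of the grid.* Order $\epsilon^{-1/2}$ points suffice for a piecewise constant path and can be necessary [10, 14, 16]. This does not bound the number of evaluations from below: one second-order evaluation determines a whole lasso path.
2. *Cost of one fit.* With derivatives up to order $k$, the optimal dimension-free cost is $\epsilon^{-2/(3k+1)}$, up to logarithms [1, 9, 12, 15].

Faster path algorithms are known for smooth, strongly convex objectives [5, 13, 22], and [21] studies the computational complexity of tuning the lasso. To our knowledge, the published bounds for second-order methods on an $l_1$ path leave a gap from $\epsilon^{-2/7}$ to $\epsilon^{-11/14}$. We close it, as a case of the following statement.

> For the $l_1$ penalty and losses with bounded derivatives and strong convexity $\mu\ge0$, the number of order-$k$ evaluations needed for an $\epsilon$-accurate path is, up to logarithms,
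> $$\mathcal Q(\epsilon,\mu,p)=\epsilon^{-1/2}\min\{p,\;A^{2/(3k+1)},\;A^{1/k}\},\qquad A=\frac{\epsilon^{(k-1)/2}}{(\mu+\epsilon)^{(k+1)/2}}. \tag{2}$$
> Choosing $\lambda$ on holdout data takes the same number.

When $\mu\le\epsilon$, and for every $\mu$ when $k=1$, this is the size of the grid times the cost of one fit. No use of warm starts, predictor steps, derivatives in $\lambda$ or partial fits then saves more than logarithmic factors in the worst case.

The main contribution is the lower bound. It uses the $l_1$ norm inside a single orthant, where the norm is linear. The difficulty therefore comes from the curvature of the path, with no need for active set changes.

Section 2 gives the model and an algorithm attaining (2). Section 3 specializes to gradient and Newton methods. Section 4 states and proves the main theorem, and section 5 treats other penalties.

## 2 An optimal path following algorithm

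Fix $k\ge1$. Unless stated otherwise, norms are Euclidean, and derivatives carry the induced operator norm. The penalty is known, finite and convex, with $J\ge J(0)=0$. Given a range $[\lambda_0,\lambda_{\max}]$, we call the loss *regular with modulus $\mu$* if:

- $C$ has $k+1$ continuous derivatives, $\nabla^2C\succeq\mu I$, and $\|\nabla^\ell C\|\le1$ for $2\le\ell\le k+1$;
- $C\ge0$ and $C(0)\le1$;
- for each $\lambda$ in the range, $F_\lambda$ has minimizers, and they lie in the unit ball.

A *query* at any $\beta\in\mathbb R^p$ returns $C(\beta),\nabla C(\beta),\dots,\nabla^kC(\beta)$. Only queries are counted. A method may be randomized, and must succeed with probability at least $2/3$ on every regular loss. There are two tasks.

**Path.** Output an $\epsilon$-solution for every $\lambda$ in the range.

**Tuning.** Given a continuous holdout error $E(\beta)$, output a value of $\lambda$ at which some $\epsilon$-solution has holdout error at most

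$$E^*=\inf_{\lambda'}\ \sup\{E(\beta):\beta\text{ is an $\epsilon$-solution at }\lambda'\}.$$

Tuning is deliberately undemanding, since the benchmark is pessimistic and no fitted model is requested. A bounded output for the path task solves it without further queries: minimize $E$ along that output, passing to a limit point if necessary.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(1/\epsilon)$. In this section $\lambda_{\max}=2\lambda_0$; longer ranges are split into such pieces. We may assume $\mu\ge\epsilon$. Otherwise we add $\epsilon\|\beta\|^2/2$ to $C$, which keeps the minimizers in the unit ball and costs at most $\epsilon/2$ in accuracy. It is also enough to reach accuracy $O(\epsilon)$.

The function $J(\hat\beta(\lambda))$ is nonincreasing. For $I=[\lambda,\lambda']$ put

$$s(I)=(\lambda'-\lambda)\big(J(\hat\beta(\lambda))-J(\hat\beta(\lambda'))\big).$$

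A *fit* will mean an $\epsilon^5$-solution. It lies within $2\epsilon^2$ of the exact solution. Since $\nabla C$ is bounded on the ball of radius 2, the fit determines $C$ and $\lambda_0J$ at the exact solution to within $O(\epsilon^2)$. Fits at the ends of $I$ therefore estimate $s(I)$ to within $O(\epsilon^2)$.

**Algorithm 1** *Path following by bisection and local models*

1. Set $r=(\mu\epsilon)^{1/(2k)}$ and $s_*=\max\{\epsilon,\mu r^2\}$. Compute fits at $\lambda_0$ and $2\lambda_0$.
2. While an interval between neighboring fitted values has estimated $s(I)>s_*$, compute a fit at its midpoint, starting from the fit at its left end.
3. For $\lambda$ in a final interval whose left fit is $\beta$:

   (a) If $s_*=\epsilon$, output $\beta$.

   (b) Otherwise let $T$ be the order-$k$ Taylor polynomial of $C$ at $\beta$. Output a minimizer of $T+\lambda J$ over the ball of radius $3r$ about $\beta$.

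### 2.1 Accuracy for nonsmooth penalties

For $\theta\in I=[\lambda,\lambda']$, strong convexity and the optimality of $\hat\beta(\lambda)$ give

$$\frac\mu2\|\hat\beta(\lambda)-\hat\beta(\theta)\|^2\le F_\theta(\hat\beta(\lambda))-F_\theta(\hat\beta(\theta))\le s(I). \tag{3}$$

Final intervals have $s(I)\le2s_*$, so step 3(a) is $O(\epsilon)$-accurate.

In step 3(b), (3) shows that the ball contains the exact solution. On this ball $\|\nabla C-\nabla T\|\le(3r)^k$. By first-order optimality of the output, the restriction of $F_\lambda$ to the ball has a subgradient of norm at most $(3r)^k$ there. The error is thus at most $(3r)^{2k}/(2\mu)=O(\epsilon)$. Neither argument differentiates $J$.

### 2.2 Computational considerations

We use two known results on single fits.

- From a point within distance $R$ of a minimizer, $n$ iterations of an accelerated composite method reach error $O(R^{k+1}n^{-(3k+1)/2})$, unless the method stops earlier at a prescribed accuracy. For accuracies polynomial in $\epsilon$, an iteration takes $O(\log(1/\epsilon))$ queries. See [2] for $k=1$ and [12, Theorems 3.4 and 4.1] for $k\ge2$. Error $\mu R^2/8$ halves the distance, so restarting gives a fit in $\tilde O(1+(R^{k-1}/\mu)^{2/(3k+1)})$ queries.
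- The center of gravity method minimizes a convex function of bounded range over a convex body to accuracy $\epsilon$ in $O(p\log(1/\epsilon))$ queries [17]. We apply it on $\{\|\beta\|\le1,\ \lambda J(\beta)\le1\}$.

Since $\lambda_0J(\hat\beta(\lambda_0))\le C(0)\le1$, the Cauchy–Schwarz inequality gives

$$\sum_I\sqrt{s(I)}\le\sqrt{\lambda_0J(\hat\beta(\lambda_0))}\le1 \tag{4}$$

over the intervals at any one depth of the bisection. At depth $j$ we have $s(I)\le2^{-j}$. Split intervals have $s(I)\ge s_*/2$, so there are $O(\log(1/\epsilon))$ depths.

Substitution shows that $s_*\asymp\epsilon\max\{1,A^{-2/k}\}$ and $(s_*/\mu)^{(k-1)/2}/\mu=O(\max\{1,A\})$. By (3), a midpoint fit starts at distance $O(\sqrt{s(I)/\mu})$. Because $(k-1)/(3k+1)<1/2$, the better of the two methods computes it in

$$\tilde O\Big(\sqrt{s(I)/s_*}\;\min\big\{p,\max\{1,A\}^{2/(3k+1)}\big\}\Big)$$

queries. The two initial fits obey this bound with $s(I)$ replaced by 1. Step 3 needs at most one query per final interval. Summing with (4), Algorithm 1 makes $\tilde O(\mathcal Q(\epsilon,\mu,p))$ queries.

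### 2.3 Connection to earlier methods

Algorithm 1 is assembled from known ideas. Step 2 is a version of the sandwich method for a concave function [20]. For $k=2$, step 3(b) is a proximal form of Rosset's Newton step, related to Newton continuation for variational inequalities [6].

The lower bound also borrows several ideas. Hiding affine functions in a smoothed maximum is a standard way to make one fit hard [9, 11, 17]. The reduction to guessing a sign string is in the spirit of [4]. Using auxiliary variables to double an angle repeatedly recalls [3].

Two further ingredients are needed here. One is a loss with bounded derivatives whose path winds nearly as fast as (3) and (4) allow. The other is a way to place independent hard problems along that path so that a query advances only one of them.

## 3 Example: gradient and Newton methods for the $l_1$ penalty

The table evaluates (2) for large $p$, omitting logarithms. The middle column is the cost of $\epsilon^{-1/2}$ fits from cold starts.

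| Setting | Separate fits | Optimal path or tuning |
|---|---|---|
| Gradients, $\mu\le\epsilon$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Gradients, $\mu\ge\epsilon$ | $\epsilon^{-1/2}\mu^{-1/2}$ | $\epsilon^{-1/2}\mu^{-1/2}$ |
| Hessians, $\mu\le\epsilon$ | $\epsilon^{-11/14}$ | $\epsilon^{-11/14}$ |
| Hessians, $\epsilon\le\mu\le\epsilon^{1/3}$ | $\epsilon^{-1/2}\mu^{-2/7}$ | $\epsilon^{-5/14}\mu^{-3/7}$ |
| Hessians, $\mu\ge\epsilon^{1/3}$ | $\epsilon^{-1/2}\mu^{-2/7}$ | $\epsilon^{-1/4}\mu^{-3/4}$ |

For fixed $\mu$, the last row says that $n$ evaluations give objective error about $n^{-4}$, and hence distance about $n^{-2}$. This is the rate of [19], with its optimal dependence on $\mu$. In the worst case it sets in only when $\epsilon$ falls below $\mu^3$.

Low dimension does not remove the difficulty. If $p$ is a large enough multiple of $\log(1/\epsilon)$ and $\mu=0$, one fit takes $O(\log^2(1/\epsilon))$ queries. Tuning takes $\tilde\Omega(\epsilon^{-1/2})$ queries, for every fixed $k$.

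## 4 Theoretical complexity result

For a seminorm $\nu$ on $\mathbb R^p$, let $\|\nu\|$ be its maximum on the unit sphere.

**Theorem 1** *Fix $k\ge1$ and $q\ge1$. There are constants $c,K>0$ with the following property. Let $\epsilon\le c$, $0\le\mu\le c$ and $d\ge K\log(1/\epsilon)$. Suppose that either*

*(a) $q=1$, $p=d$ and $J(\beta)=\|\beta\|_1$; or*

*(b) $J=\nu^q$ for a nonzero seminorm with $\nu(\beta)\le\epsilon^2\|\nu\|\,\|\beta\|$ on some $d$-dimensional subspace.*

*Then there is a range with $\lambda_{\max}=2^q\lambda_0$ on which both tasks require $\tilde\Omega(\mathcal Q(\epsilon,\mu,d))$ queries for regular losses with modulus $\mu$. The holdout error can be the squared error at one observation.*

*Conversely, $\tilde O(\mathcal Q(\epsilon,\mu,p))$ queries suffice for every penalty and every such range. The bounds match in case (a), and in case (b) if $d\ge\epsilon^{-1/2}$.*

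**Proof** Section 2 proves the upper bound. For the lower bound, we make the path pass through many disjoint balls, which we call rooms. One unknown room changes the holdout error. For small $A$, the number of rooms gives the bound. For large $A$, we also make each room costly to inspect.

From here on $L=\log(1/\epsilon)$. The letters $c,K$ denote positive constants that depend only on $k$ and $q$ and may change from line to line.

We use two auxiliary convex functions. The first is $\psi(u)=\sqrt{1+\|u\|^2}-1$. The second is $W(u)=\omega(\|u\|)$, where $\omega$ is smooth and convex, vanishes on $[0,1]$, and has $\omega''=1$ on $[3/2,\infty)$. Their derivatives of orders $2,\dots,k+1$ are bounded independently of the dimension. Also, $\psi$ is 1-Lipschitz, and $\nabla^2W(u)\succeq I/4$ when $\|u\|\ge2$.

**The model space.** Take integers $m\ge1$, $0\le m_0\le m$ and $D\ge0$. Put $\rho_j=\min\{1,2^{m_0-j}\}$ and $\rho=\rho_m$. We work with points $v=(t,b,y,z)\in\mathbb R\times\mathbb C^m\times\mathbb R\times\mathbb R^D$, identify $\mathbb C$ with $\mathbb R^2$, and define the *model norm* by

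$$\|v\|_*^2=t^2+\sum_{j=0}^{m-1}\rho_j^2|b_j|^2+\rho^2y^2+\rho^2\|z\|^2/D.$$

For a model loss $G(v)$, write $\Phi_\lambda=G+\lambda|t|^q$. Let $t_\lambda$ minimize $(3-t)^2/2+\lambda|t|^q$. As $\lambda$ runs over $[2^{1-q}/q,\,2/q]$, the point $t_\lambda$ runs over $[1,2]$. Define

$$b(t)=\big(\exp(2\pi\sqrt{-1}\,2^jt)\big)_{j=0}^{m-1},\qquad b_\lambda=b(t_\lambda).$$

The first lemma makes this curve a solution path. Tying the fastest coordinate directly to $t$ would create large higher derivatives. We instead tie each coordinate to a somewhat slower one.

**Lemma 2** *There are a constant $a$, depending only on $k$, and a smooth function $G_0(t,b)$ such that:*

*(i) $G_0(0)\le K$, and $G_0\ge(3-t)^2/2$ with equality when $b=b(t)$.*

*(ii) Its second derivative in the direction $(\dot t,\dot b)$ is at least $cm^{-a}(\dot t^2+\sum_j4^{-j}|\dot b_j|^2)$.*

*(iii) If $4^m\rho^{k+1}\ge1$, its derivatives of orders $2,\dots,k+1$ are at most $Km$ in the model norm.*

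*Proof.* For $j\ge1$ define the parent $j^-=\lfloor kj/(k+1)\rfloor$ and put $M_j=2^{j-j^-}$. Fix a smooth $\chi$ with values in $[0,1]$, support in $(1/2,2)$ and $\chi(1)=1$. Set $M_0=1$ and

$$f_0=\exp(2\pi\sqrt{-1}\,t),\qquad f_j=\chi(|b_{j^-}|)\,(b_{j^-}/|b_{j^-}|)^{M_j}.$$

Then $|f_j|\le1$, and the $\ell$th derivative of $f_j$ is at most $KM_j^\ell$ for $\ell\le k+1$. Define

$$G_0=\frac{(3-t)^2}2+\sum_{j=0}^{m-1}\gamma_j\big[\psi(b_j-f_j)+W(b_j)\big],\qquad\gamma_j=\kappa\,4^{-j}(j+1)^{-a},$$

with $\kappa\le1$ and $a$ chosen below. The brackets are nonnegative and vanish at $b=b(t)$. They are bounded at the origin, so (i) holds.

If $|b_j|\le2$, then $\nabla^2\psi(b_j-f_j)\succeq10^{-3/2}I$. Otherwise $\nabla^2W(b_j)\succeq I/4$. Apply the chain rule, with $\|\nabla\psi\|\le1$ and $|u-u'|^2\ge|u|^2/2-|u'|^2$. In both cases the second derivative of bracket $j$ is at least

$$c_0|\dot b_j|^2-K_0M_j^2|\dot b_{j^-}|^2.$$

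Here $c_0,K_0$ are absolute constants, and $\dot b_{j^-}$ means $\dot t$ when $j=0$. Each index is the parent of at most two others, and

$$\frac{\gamma_jM_j^2}{\gamma_{j^-}}=\Big(\frac{j^-+1}{j+1}\Big)^a\le\Big(\frac{2k+1}{2k+2}\Big)^a.$$

Choose $a$ to make this at most $c_0/(4K_0)$, and take $\kappa\le1/(2K_0)$. The second derivative of $G_0$ is then at least $\dot t^2/2+(c_0/2)\sum_j\gamma_j|\dot b_j|^2$. This gives (ii).

A direction of model norm one has $|\dot b_j|\le1/\rho_j$, and $M_j/\rho_{j^-}=\max\{M_j,2^{j-m_0}\}\ge1/\rho_j$. Also $M_j\le2^{1+j/(k+1)}$. So term $j$ contributes at most

$$K4^{-j}\max\{M_j,2^{j-m_0}\}^{k+1}\le K\big(2^{-j}+4^{-m}\rho^{-(k+1)}\big)$$

to each derivative in (iii). Summing over $j$ finishes the proof. $\square$

By (ii), $G_0$ is strongly convex in $(t,b)$ with modulus $cm^{-a}4^{-m_0}$ in the model norm. In the Euclidean norm it has a modulus $\alpha=cm^{-a}4^{-m}\le4^{-m}$. By (i), $G_0+\lambda|t|^q$ is minimized at $(t_\lambda,b_\lambda)$.

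Next we pass from the model to the actual penalty. A *test point* at $\lambda$ is a point $(t_\lambda,b_\lambda,y',z')$ with $|y'|\le1$ and $\|z'\|_\infty\le10$.

**Lemma 3** *Suppose that $D=0$ or $D\ge2m+1$, and that $d\ge6\max\{D,2m+1\}$. Let $G\ge0$ and $G(0)\le K$. In the model norm, let $G$ be strongly convex with modulus $\tilde\mu\le1$, with derivatives of orders $2,\dots,k+1$ at most $B$, where $B\ge1$.*

*Then for some $Z=KBm^{(k+1)/2}\ge1$ there are a linear map $\beta\mapsto v$, independent of $G$, and a regular loss $C$ with modulus $\tilde\mu/Z$. This loss is $G(v)/Z$ plus a known function. After a fixed rescaling of $\lambda$, the image $v$ of every $\epsilon$-solution at $\lambda$ satisfies*

$$\Phi_\lambda(v)\le\Phi_\lambda(v')+3Z\epsilon\quad\text{for all test points }v'. \tag{5}$$

*Proof.* Put $d_1=2m+1$. We will choose orthonormal vectors $u_0,\dots,u_{d_1+D}$ in $\mathbb R^p$. With $\xi_l=u_l'\beta$, define $v$ by

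$$t=\xi_0,\qquad\big((\rho_jb_j)_j,\ \rho y,\ \rho z/\sqrt D\big)=20\sqrt m\,(\xi_1,\dots,\xi_{d_1+D}).$$

Then $\|\xi\|\le\|v\|_*\le20\sqrt m\|\xi\|$. The *lift* of $v$ is $\sum_l\xi_lu_l$. A test point has $|\xi_l|\le1/(20\sqrt m)$ for $1\le l\le d_1$ and $|\xi_l|\le1/(2\sqrt D)$ for $l>d_1$. Its lift is therefore within distance 1 of $t_\lambda u_0$.

We claim that, after multiplying $J$ by a constant,

$$J(\beta)\ge|t|^q\ \text{ everywhere},\qquad J(\beta)\le t^q+\epsilon\ \text{ at lifts of test points}. \tag{6}$$

In case (a), let $s=\max\{1,\lceil D/d_1\rceil\}$ and $P=2d_1s+2D\le d$. Split $P$ coordinates into $d_1$ blocks of size $2s$ and $D$ blocks of size 2. Let $u_0$ equal $P^{-1/2}$ on these coordinates and zero elsewhere. For $l\ge1$, let $u_l$ be the normalized vector equal to $+1$ on half of block $l$ and $-1$ on the other half.

We have $P\le4d_1s$, and $P\le6D$ if $D>0$. The bounds on $\xi_l$ then show that lifts of test points have nonnegative entries. So (6) holds for $\|\beta\|_1/\sqrt P$.

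In case (b), normalize $\|\nu\|=1$ and choose a unit vector $u_0$ with $\nu(u_0)=1$. A subgradient $g$ of $\nu$ at $u_0$ has $\|g\|\le1$ and $g'u_0=1$. Hence $g=u_0$ and $\nu(\beta)\ge|u_0'\beta|$. Choose the other $u_l$ in the given subspace, orthogonal to $u_0$. At lifts of test points $\nu\le t+\epsilon^2$, which gives (6) for small $\epsilon$.

Let $\beta_\perp$ be the part of $\beta$ orthogonal to all the $u_l$, and set

$$\tilde C(\beta)=G(v)+\|\beta_\perp\|^2/2+W(\beta/3).$$

This function is $\tilde\mu$-strongly convex. Every minimizer of $\tilde C+\lambda J$ has $W(\beta/3)\le\tilde C(0)$, so its norm is at most a constant $K'\ge1$. Put $C(\beta)=\tilde C(K'\beta)/Z$, and include the factor $K'$ in the linear map. For a large enough constant in $Z$, this loss is regular with modulus $\tilde\mu/Z$.

By homogeneity of $J$, an $\epsilon$-solution for $C$ gives a $Z\epsilon$-solution for $\tilde C$ at the rescaled $\lambda$. The last two terms of $\tilde C$ are nonnegative and vanish at lifts of test points. Now (6) and $\lambda\le2$ give (5). $\square$

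**Rooms.** Let $N\ge2^m$ be a power of two and put $r=2^m/N$. For $0\le i<N$, *room $i$* is the open Euclidean ball of radius $r$ about $o_i=b(1+i/N)$ in $\mathbb C^m$.

The rooms are disjoint. If two centers have different last coordinates, these are distinct roots of unity of order dividing $2/r$, so they are at least $2r$ apart. Otherwise consider the last coordinate in which the centers differ. The two values have equal squares, so they are at distance 2.

A loss *marks room $i$ at height $h>0$* if both of the following hold:

- when $t_\lambda=1+i/N$, every $\epsilon$-solution has $|y-h|\le h/10$;
- when $b_\lambda$ is outside room $i$, every $\epsilon$-solution has $|y|\le h/10$.

A correct path identifies the marked room. So does a correct answer to tuning with $E=(y-h)^2$: since $E^*\le h^2/100$, the chosen $\lambda$ must have $b_\lambda$ in that room. As $y$ is linear in $\beta$, this $E$ is the squared error at one observation.

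**Lemma 4** *For any fixed $K_1$ and small enough $\epsilon$, the lower bound holds when $A\le L^{K_1}$.*

*Proof.* Take $m_0=m$ and $D=0$, so that the model norm is Euclidean. Let $\zeta$ be a smooth radial cutoff, equal to 1 up to radius $1/2$ and to 0 beyond radius $3/4$. Set

$$G=G_0+1+\frac\alpha2y^2-\alpha hy\,\zeta\Big(\frac{b-o_i}r,\frac yr\Big).$$

The $\ell$th derivative of the last term is at most $K\alpha hr^{1-\ell}$. Suppose that

$$\max\{Kh,(\alpha h)^{1/k}\}\le r\le1 \tag{7}$$

with $K$ large. Then $G$ is nonnegative and $\alpha/2$-strongly convex, and Lemma 3 applies with $B=Km$.

When $t_\lambda=1+i/N$, the point $(t_\lambda,b_\lambda,h)$ is stationary for $\Phi_\lambda$, so it is the minimizer. When $b_\lambda$ is outside room $i$, the same holds for $(t_\lambda,b_\lambda,0)$. Put $h=40\sqrt{Z\epsilon/\alpha}$. By (5) and strong convexity, every $\epsilon$-solution maps to within $h/10$ of the minimizer. Thus room $i$ is marked.

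Take the largest $m$ with $\alpha/(2Z)\ge\mu+\epsilon$. Then

$$2^m=\tilde\Theta((\mu+\epsilon)^{-1/2}),\qquad h\asymp\sqrt{\epsilon/(\mu+\epsilon)}=(\epsilon A)^{1/(k+1)}.$$

In particular $h$ is small, so (7) can be met. The smallest admissible $r$ gives $N=2^m/r=\tilde\Omega(\epsilon^{-1/2}\min\{1,A^{1/k}\})$.

Draw $i$ uniformly. Consider the run of a method on the loss without the last term. With $Q$ queries and one answer, it touches at most $Q+1$ rooms. The true run is identical until a query enters room $i$. The success probability is thus at most $(Q+1)/N$. $\square$

For larger $A$ we need a smooth maximum that ignores all terms well below the largest.

**Lemma 5** *For $n\ge2$ and $w>0$ there is a convex function $S$ on $\mathbb R^n$, nondecreasing in each coordinate and $k+1$ times continuously differentiable, such that:*

*(i) $S(x+s\mathbf 1)=S(x)+s$ and $\max x\le S(x)\le\max x+w$.*

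*(ii) Near any $x$, $S$ does not depend on the coordinates with $x_j<\max x-w$.*

*(iii) In the $l_\infty$ norm, its $\ell$th derivative is at most $K(w^{-1}\log n)^{\ell-1}$ for $1\le\ell\le k+1$.*

*Proof.* Let $g=k+2+\lceil\log n\rceil$. By scaling we may take $w=g$. Put $\phi(u)=(1+u/g)_+^g$, and let $S(x)$ be the unique solution $s$ of $\sum_j\phi(x_j-s)=1$. The epigraph $\{\sum_j\phi(x_j-s)\le1\}$ is convex. Monotonicity, (i) and (ii) follow from the definition.

Write $a_j=(1+(x_j-S(x))/g)_+\le1$. Then $\sum_j\phi'=\sum_ja_j^{g-1}\ge1$, so the implicit function theorem gives the smoothness. Hölder's inequality gives

$$\sum_j\phi^{(\ell)}\le\sum_ja_j^{g-\ell}\le n^{\ell/g}\le e^\ell.$$

Differentiate the defining equation $\ell$ times along a direction $\dot x$ with $\|\dot x\|_\infty\le1$. This expresses $S^{(\ell)}\sum_j\phi'$ as a bounded number of sums over $j$. Each summand is a derivative of $\phi$ times a product of $\dot x_j$ and lower derivatives of $S$. By induction $|S^{(\ell)}|\le K$. Polarization and scaling give (iii). $\square$

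**Locking the rooms.** From now on $N=2^m$, so the rooms have radius 1. Let $D\ge500$ and $w=1/(2D)$.

For every room $i$ and every $1\le j\le D$, draw $(\sigma_{ij},\tau_{ij})$ independently and uniformly from the $2D$ *cells* of $\{\pm1\}\times\{0,1/D,\dots,(D-1)/D\}$. Draw a room $i^*$ uniformly and independently. Put $R_i(b)=8-9\|b-o_i\|^2$, and form these *pieces*:

- shields $z_j$ and $-z_j$, for all $j$;
- locks $R_i(b)+\sigma_{ij}z_j-\tau_{ij}$, for all $i,j$;
- floors $R_i(b)-2$, for $i\ne i^*$;
- the special floor $R_{i^*}(b)-2+\psi(y-1)-1-\psi(y)$.

Since $\psi$ is 1-Lipschitz, the special floor is at most $R_{i^*}(b)-2$. With $\delta=10^{-5}$ and $\gamma=\alpha\delta^2/(36m^2)$, define

$$H=9\|b\|^2+\psi(y)+S(\text{all pieces}),\qquad G=G_0+\gamma H+\delta\gamma\big(y^2+\|z\|^2/D\big).$$

Adding $9\|b\|^2+\psi(y)$ to any piece gives a convex function. By Lemma 5, $H$ is convex and nonnegative.

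If $b$ is outside room $i$, then $R_i(b)\le-1$. All pieces of that room are then at least 1 below the largest shield, which equals $\|z\|_\infty$. So near any point, $H$ involves only the shields and the pieces of the room containing $b$.

These pieces have derivatives of orders $1,\dots,k+1$ at most $K$ in the norm $\max\{\|\dot b\|,|\dot y|,\|\dot z\|_\infty\}$. That norm is at most $\sqrt D/\rho$ times the model norm. By the chain rule, the derivatives of $\gamma H$ of orders $2,\dots,k+1$ in the model norm are at most

$$K\,4^{-m}\rho^{-(k+1)}D^{(3k+1)/2}\log^k(ND).$$

Assume that

$$\max\{500,2m+1\}\le D\le\min\big\{d/6,\ (4^m\rho^{k+1})^{2/(3k+1)}\big\}. \tag{8}$$

Then $\log(ND)\le Km$. Lemma 3 applies with $B=Km^k$ and $\tilde\mu=cm^{-a-2}4^{-m_0}$.

**Lemma 6** *If $3Z\epsilon\le\delta\gamma$, the resulting loss marks room $i^*$ at height 1.*

*Proof.* Let $(t,b,y,z)$ be the image of an $\epsilon$-solution at $\lambda$. At a test point the last term of $G$ is at most $101\delta\gamma$. By (5) and the strong convexity of $G_0$,

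$$\frac\alpha2\|b-b_\lambda\|^2+\gamma H(b,y,z)\le\gamma H(b_\lambda,y',z')+102\delta\gamma.$$

We have $H(b_\lambda,0,0)\le9m+8+w$. Taking $y'=0$ and $z'=0$ therefore gives $\|b-b_\lambda\|\le\delta/\sqrt m$.

Between $b$ and $b_\lambda$, every piece plus $9\|b\|^2$ is $36\sqrt m$-Lipschitz in $b$. The same holds for $H$, because $S$ is monotone and commutes with adding constants. Hence, for all test points,

$$H(b_\lambda,y,z)\le H(b_\lambda,y',z')+138\delta. \tag{9}$$

Taking $y'=0$ and $z'=0$ again shows that $\|z\|_\infty\le9$.

If $b_\lambda$ is outside room $i^*$, then $H(b_\lambda,y,z)=\psi(y)+H(b_\lambda,0,z)$. Taking $y'=0$ and $z'=z$ in (9) gives $\psi(y)\le138\delta$.

If $b_\lambda=o_{i^*}$, take $y'=1$ and $z'_j=-4\sigma_{i^*j}$. The special floor equals $5-\psi(1)>4$, and all other pieces are at most 4. Thus $H(b_\lambda,y',z')\le9m+5+w$. The special floor also gives $H(b_\lambda,y,z)\ge9m+5+\psi(y-1)$. So $\psi(y-1)\le w+138\delta$.

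Finally, $w+138\delta<0.003<\psi(0.1)$, which gives both conditions. $\square$

A query *opens* room $i$ if $b$ lies in that room and $\sigma_{ij}z_j<0$ for all $j$. If $b$ lies in the room but the query does not open it, some lock exceeds $R_i(b)-1$. The floor then has no influence near the query. The *null loss* is obtained by giving room $i^*$ an ordinary floor.

**Lemma 7** *On the null loss, $Q$ queries open at most $25Q/D$ rooms in expectation.*

*Proof.* We simulate the queries with *probes*. A probe asks whether $(\sigma_{ij},\tau_{ij})$ equals a specified cell. A positive answer *discovers* the pair. Given all probe results, the undiscovered pairs are independent and uniform on their unprobed cells.

No probes are needed for a query outside all rooms, or in a room whose pairs are all discovered. For any other query, in room $i$, assign the value $\sigma z_j-\tau$ to cell $(\sigma,\tau)$ of pair $(i,j)$. Proceed in two stages.

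1. Probe the unprobed cells of the undiscovered pairs of this room in decreasing order of value, until the first discovery. Each probe succeeds with probability at least $1/(2D)$, so this takes at most $2D$ probes in expectation.
2. Continue through the cells whose value is within $w$ of that discovery. For a fixed pair and sign, values are spaced $1/D>w$ apart. So this takes at most $2D$ more probes.

Every undiscovered lock of the room now lies more than $w$ below a discovered one. By Lemma 5(ii), the probe results determine the answer to the query. The expected total number of probes is at most $4DQ$.

Call a pair *exposed* once it is discovered or has received at least $D/2$ probes. A probe of an unexposed pair succeeds with probability less than $1/D$. The expected number of exposed pairs is therefore at most $(1/D+2/D)\,4DQ=12Q$. So in expectation at most $24Q/D$ rooms ever have $D/2$ or more exposed pairs.

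For an unexposed pair, each sign has conditional probability at most $2/3$. A query in a room with fewer than $D/2$ exposed pairs opens it with probability at most $(2/3)^{D/2}\le1/D$. Such queries add at most $Q/D$ to the expectation. $\square$

**Completing the proof.** The true run agrees with the null run until a query opens room $i^*$, and $i^*$ is independent of the null run. By Lemma 7, a method with $Q$ queries identifies $i^*$ with probability at most $(25Q/D+1)/N$. By Lemma 6, both tasks need $\Omega(ND)$ queries.

It remains to choose the parameters when $A>L^{K_1}$. For $m\le L$ there is a constant $K_2$ with

$$Z\le L^{K_2},\qquad\delta\gamma\ge4^{-m}L^{-K_2},\qquad\tilde\mu\ge4^{-m_0}L^{-K_2}.$$

Put $K_3=2K_2+1$, and take the largest integers $m,m_0$ such that

$$4^{-m}\ge\epsilon L^{K_3},\qquad4^{-m_0}\ge(\mu+\epsilon)L^{K_3}.$$

Then $m_0\le m\le L$, $3Z\epsilon\le\delta\gamma$ and $\tilde\mu/Z\ge\mu+\epsilon$. Since $A\le1/(\mu+\epsilon)$, we also have $m_0\ge0$ if $K_1\ge K_3$. Moreover

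$$N=\tilde\Theta(\epsilon^{-1/2}),\qquad\rho\asymp\sqrt{\epsilon/(\mu+\epsilon)},\qquad4^m\rho^{k+1}\asymp A/L^{K_3}.$$

If $K_1$ and $d/L$ are large enough, (8) can be met. Its largest solution is $D=\tilde\Theta(\min\{d,A^{2/(3k+1)}\})$, and so $ND=\tilde\Omega(\mathcal Q(\epsilon,\mu,d))$. Lemma 4 covers $A\le L^{K_1}$. This proves Theorem 1. $\blacksquare$

### 4.1 Scope of the regularity conditions

The bounds of 1 in the definition of a regular loss are normalizations. Other fixed bounds reduce to them by rescaling $C$ and $\beta$. Even when $\mu=0$, the hard losses are $\epsilon$-strongly convex, so their paths are unique.

The lower bound concerns methods that, like the one in [19], handle a general convex loss through its derivatives. The hard losses are not logistic likelihoods, and the theorem does not limit an algorithm that reads a data matrix and exploits a particular likelihood. The upper bound counts queries only. The arithmetic needed to minimize the local models depends on $k$ and $J$.

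## 5 Extensions

**Other penalties**

Let $\nu$ be a permutation-invariant norm on finitely supported sequences that is not equivalent to the Euclidean norm. Then condition (b) of Theorem 1 holds for any $d$ once $p$ is large enough. There are two cases.

- If $\nu(\beta)/\|\beta\|$ is unbounded, use the first $d$ coordinates. There $\nu(\beta)\le\sqrt d\,\nu(e_1)\|\beta\|$, while $\|\nu\|\to\infty$ with $p$.
- Otherwise there is a unit vector $u$ with $\nu(u)\le\epsilon^2\nu(e_1)/\sqrt d$. Use the span of $d$ copies of $u$ with disjoint supports.

For every fixed power $q\ge1$ of such a norm, the dimension-free cost of both tasks at $\mu=0$ is thus $\tilde\Theta(\epsilon^{-1/2-2/(3k+1)})$. This includes $\|\beta\|_q^q$ for every $q\ne2$. Condition (b) also covers quadratic penalties $\beta'\Omega\beta$, as in kernel and spline fitting, when $d$ eigenvalues of $\Omega$ are at most $\epsilon^4$ times the largest.

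**The ridge penalty**

The case $q=2$ is a true exception. Section 2 uses strong convexity only of $F_\lambda$. For $J=\|\beta\|^2$ we may therefore run Algorithm 1 with $k=1$ and $\mu=\max\{\epsilon,\min\{\lambda_0,1\}\}$. The sum in (4) is then at most $\sqrt\mu$. So there are $\tilde O(\sqrt{\mu/\epsilon})$ fits, each costing $\tilde O(\mu^{-1/2})$, for a total of $\tilde O(\epsilon^{-1/2})$ gradients. Among the penalties $\|\beta\|_q^q$, ridge is the only one whose path is polynomially cheaper than $\epsilon^{-1/2}$ worst-case fits.

**Remaining questions**

We have not determined the logarithmic factors, or the complexity in dimensions below order $\log(1/\epsilon)$. It would also be useful to know how much of the lower bound survives for logistic regression itself.
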